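# ALMOST SURE SUPERLINEAR CONVERGENCE FOR MINIMIZATION PROBLEMS WITH GENERAL PENALTIES AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov functionals in infinite-dimensional Hilbert spaces with a Hilbert–Schmidt operator $K$ and data corrupted by Gaussian white noise. The penalty is any nonnegative, proper, weakly lower semi-continuous functional of superlinear growth. It need not be smooth or convex, and no non-degeneracy is assumed. We prove that almost surely the functional has a weighted quadratic growth on bounded sets, under a sharp condition on the weights. It follows that a quasi-Newton variant of the generalized conditional gradient method almost surely converges superlinearly to the global minimum. Each step applies $K$ and $K^*$ once and globally solves a penalized problem of finite rank. If the singular values of $K$ are $\mathcal O(j^{-\beta})$ with $\beta>1/2$, the error in the functional after $n$ steps is at most $(n!)^{-(2\beta-1)+o(1)}$. No method that accesses $K$ only through as many applications of $K$ and $K^*$ can guarantee an exponent above $2\beta+1$, and none can guarantee superlinear convergence without noise. For planar total variation deblurring with an out-of-focus kernel, the iterates almost surely converge in $L^2$ at a factorial rate.

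**Key words.** sparsity constraints, total variation, generalized conditional gradient method, quadratic growth, superlinear convergence, Gaussian noise

**AMS subject classifications.** 46N10, 49M15, 65J22, 65K10

## 1. Introduction.

The subject of this article is the speed at which one can minimize

$$\frac{\|Ku-f\|^2}{2}+\Phi(u), \tag{1.1}$$

where $K:\mathcal H_1\to\mathcal H_2$ is a compact linear operator between real separable Hilbert spaces and $f$ is a noisy measurement. Three kinds of penalties $\Phi$ serve as motivation.

**Sparsity penalties** [10]. Here $\Phi(u)=\sum_k w_k|\langle u,\psi_k\rangle|^p$ with an orthonormal basis $\{\psi_k\}$ and $1\le p\le2$.

**Total variation.** This penalty is convex, but it does not decouple in a basis.

**Non-convex priors.** Examples are the exponents $0\le p<1$ and the constraint that $u$ belongs to a given compact set.

For the first kind, Bredies and Lorenz [5] obtained convergence rates by interpreting iterated hard shrinkage as a generalized conditional gradient method. They showed that rates follow from a quadratic growth estimate outside a finite-dimensional subspace, and they verified this estimate coefficient by coefficient. They also pointed out that total variation deblurring appears to lie outside their framework.

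Later results fall into two groups. Those that hold for all convex penalties are sublinear, such as the rate $\mathcal O(n^{-2})$ of [1]. For quadratics on the $\ell^1$ ball, this worst-case rate was recently improved to $\mathcal O(n^{-3})$ by an algorithm that uses symmetric rank-one updates [19].

The results of the second group are faster but need structure. Iterated soft shrinkage converges linearly for the $\ell^1$ penalty and injective $K$ [6]. Fully corrective conditional gradient methods eventually converge linearly if the solution has finitely many atoms and the dual variable is non-degenerate [4]. For total variation this was established in [9], under assumptions on the level sets of the solution and on their stability. Superlinear convergence is known for quadratic penalties [21], locally for quasi-Newton methods on smooth problems with boundedly invertible derivative [15], and locally for semismooth Newton methods with the $\ell^1$ penalty [14].

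We show that *Gaussian noise in the data can take the place of structural assumptions on the penalty*. A growth estimate in the spirit of [5] holds almost surely for any penalty satisfying the usual conditions for the existence of minimizers (Condition 2.1). We use it to prove global superlinear convergence of a parameter-free algorithm. For white noise and singular values $\mathcal O(j^{-\beta})$ with $\beta>1/2$, accuracy $\delta$ is almost surely reached after

$$\mathcal O\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)$$

applications of $K$ and $K^*$. This order is optimal among all methods based on such applications.

The cost that we count is the number of applications of the operator. The subproblem in each step is harder than a shrinkage or a direction search. For convex penalties it reduces to finitely many direction searches at any given accuracy (Remark 3.4). For non-convex penalties it may be computationally intractable.

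The ingredients have the following origins. The algorithm is a proximal quasi-Newton method with symmetric rank-one updates, compare [2]. For convex $\Phi$ it is dual to exact minimization over the span of earlier subgradients, see [12]. Generic quadratic growth is known in finite dimensions, see e.g. [13], and almost sure uniqueness of the maximizer of a Gaussian process is classical [16]. Our growth estimate combines the touching paraboloids of the Alexandrov–Bakelman–Pucci method [8] with a Gaussian change of variables in the spirit of Tsirelson [20]. Its essential feature is that no dimension appears in it. The determinant arguments are modelled on [7, 11], and the conditioning in the lower bound is a standard device, compare [3].

Section 2 contains the algorithm and the main results. In §3 we derive rates from a growth condition, and in §4 we prove that this condition holds almost surely. Lower bounds are given in §5. Section 6 treats the three model problems of [5], with the total variation as the penalty for deblurring.

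## 2. The algorithm and the main results.

We impose the assumptions of [5] on the penalty, except for convexity, and normalize it to be nonnegative.

CONDITION 2.1. *The functional $\Phi:\mathcal H_1\to[0,\infty]$ is proper and weakly sequentially lower semi-continuous, and $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$.*

The last requirement can be enforced by restricting $\Phi$ to a ball. As in [5], this is harmless if the ball contains the minimizers. All the penalties listed above satisfy Condition 2.1 after such a restriction.

Let $\{e_j\}$ be an orthonormal basis of $\mathcal H_2$, let $f^\dagger\in\mathcal H_2$ be arbitrary, and let $\gamma_j$ be independent standard Gaussian variables. The data are formally $f=f^\dagger+\sum_j\sigma_j\gamma_je_j$. The operator, the penalty and $f^\dagger$ do not depend on the noise.

CONDITION 2.2. *The numbers $\sigma_j>0$ are bounded, and $\kappa_j=\|K^*e_j\|/\sigma_j$ satisfies $\sum_j\kappa_j^2<\infty$.*

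Since $\sum_j\sigma_j^2\|K^*e_j\|^2<\infty$, the series

$$g=K^*f^\dagger+\sum_j\sigma_j\gamma_jK^*e_j$$

converges almost surely in $\mathcal H_1$. We minimize

$$\Psi(u)=\frac{\|Ku\|^2}{2}-\langle g,u\rangle+\Phi(u), \tag{2.1}$$

which is (1.1) without the possibly infinite constant $\|f\|^2/2$. Minimizers exist by Condition 2.1.

The main case is *white noise*, $\sigma_j=\sigma$. Then Condition 2.2 says that $K$ is Hilbert–Schmidt, which is exactly what is needed for $g\in\mathcal H_1$. The law of $g$ does not depend on the basis in this case. We may therefore replace $\mathcal H_2$ by the closure of the range of $K$ and use singular vectors, so that $\kappa_j=s_j/\sigma$ with the singular values $s_j$ of $K$.

ALGORITHM 2.3.

1. **Initialization.** Set $E_0=\{0\}\subset\mathcal H_2$ and $n=0$.
2. **Direction search.** With $P_n$ the orthogonal projection onto $E_n$, find a global minimizer $u^n$ of
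$$\Psi_n(u)=\frac{\|P_nKu\|^2}{2}-\langle g,u\rangle+\Phi(u). \tag{2.2}$$
3. **Error bound.** Compute $\rho_n=\|(I-P_n)Ku^n\|$ and $D_n=\rho_n^2/2$. Stop if $D_n=0$.
4. **Iteration.** Set $q_n=(I-P_n)Ku^n/\rho_n$ and $E_{n+1}=E_n+\mathbf Rq_n$. Store $K^*q_n$, increase $n$ and return to Step 2.

Because $\|P_nKu\|^2=\sum_{i<n}\langle u,K^*q_i\rangle^2$, Step 2 needs no access to the operator. Each iteration thus applies $K$ and $K^*$ once. If $K$ has finite rank, the algorithm stops, so we disregard this case.

The direction search of [5] replaces the quadratic part of $\Psi$ by one tangent. In (2.2) it is replaced by the supremum of its tangents at all points of $\operatorname{span}\{u^0,\dots,u^{n-1}\}$. Equivalently, $K^*P_nK$ is the symmetric rank-one approximation of $K^*K$, started from the zero operator at the point $0$.

Our first result is the growth estimate.

THEOREM 2.4. *Assume Conditions 2.1 and 2.2, and let $\mu_j>0$ satisfy*

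$$\sum_j(\kappa_j/\mu_j)^2<\infty. \tag{2.3}$$

*Then almost surely, for every minimizer $u^*$ of $\Psi$ and every $L>0$, there is a $c>0$ such that*

$$\|u\|\le L\quad\Rightarrow\quad\Psi(u)-\Psi(u^*)\ge\frac c2\sum_j\frac{\langle K(u-u^*),e_j\rangle^2}{\mu_j}. \tag{2.4}$$

Condition (2.3) allows $\mu_j\to0$. At high frequencies, $\Psi$ therefore grows much faster than its discrepancy term, whatever the penalty is. This leads to the main result.

THEOREM 2.5. *Assume Conditions 2.1 and 2.2. Almost surely, every run of Algorithm 2.3 either stops at a global minimizer of $\Psi$ or satisfies*

$$\Psi(u^n)-\Psi(u^*)\le D_n,\qquad\|K(u^n-u^*)\|^2\le CD_n,\qquad\frac{D_{n+1}}{D_n}\to0,$$

*where $u^*$ is a global minimizer. In the second case the following rates hold almost surely.*

1. *If $\mu_j$ decreases to zero and satisfies* (2.3)*, then $D_n\le C^{n+1}\mu_1\cdots\mu_n$.*
2. *If $\kappa_j=\mathcal O(j^{-\beta})$ with $\beta>1/2$, then $D_n\le(n!)^{-(2\beta-1)+o(1)}$.*

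*The constants and the $o(1)$ term depend on the problem, the noise realization and the run.*

To state the lower bounds, we call a *method* any measurable, possibly randomized procedure that knows $\Phi$ and $g$, applies $K$ or $K^*$ to adaptively chosen vectors, and proposes a point $\hat u^n$ after at most $2n$ applications. All other computations are free. Algorithm 2.3 is a method in this sense.

THEOREM 2.6. *Let $\beta>1/2$. There are convex penalties $\Phi_1,\Phi_2$ on $\ell^2$ satisfying Condition 2.1, a vector $f\in\ell^2$, and a probability distribution on operators $K$ with $s_j=\mathcal O(j^{-\beta})$, such that the following holds for every method and almost every $K$.*

1. *For $\Phi_1$, $f^\dagger=0$ and white noise with $\sigma=1$, almost surely*
$$\Psi(\hat u^n)-\min\Psi\ge(n!)^{-(2\beta+1)-o(1)}.$$
2. *For $\Phi_2$ and the noise-free datum $g=K^*f$, almost surely $\Psi(\hat u^n)-\min\Psi\ge c^n$ for all large $n$, with a constant $c>0$.*

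## 3. Convergence analysis under a growth condition.

This section is deterministic. We assume Condition 2.1, fix $g\in\mathcal H_1$ and a minimizer $u^*$ of $\Psi$, and write

$$x^n=Ku^n,\quad x^*=Ku^*,\quad r_n=\Psi(u^n)-\Psi(u^*),\quad\varepsilon_n=\|(I-P_n)x^*\|,\quad c_n=\langle x^*,q_n\rangle.$$

The vectors $q_n$ are orthonormal and $x^n\in E_{n+1}$. Hence

$$\varepsilon_n^2=\varepsilon_{n+1}^2+c_n^2,\qquad\langle x^n-x^*,q_i\rangle=\begin{cases}\rho_n-c_n&\text{if }i=n,\\-c_i&\text{if }i>n.\end{cases} \tag{3.1}$$

LEMMA 3.1. *Problem* (2.2) *has a solution, the sequence $\{u^n\}$ is bounded, and*

$$0\le2r_n\le\rho_n^2-\varepsilon_n^2. \tag{3.2}$$

*In particular $r_n\le D_n$, and $u^n$ minimizes $\Psi$ if the algorithm stops.*

*Proof.* The functional $\Psi_n$ is coercive and weakly sequentially lower semi-continuous, so it has a minimizer. Since $\Psi_n(u)=\Psi(u)-\frac12\|(I-P_n)Ku\|^2$, the inequality $\Psi_n(u^n)\le\Psi_n(u^*)$ is (3.2). It also gives $\Phi(u^n)-\langle g,u^n\rangle\le\Psi(u^*)$, which bounds $\|u^n\|$. ∎

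For the rest of the section we suppose that the algorithm does not stop and that the following holds.

CONDITION 3.2. *There is a compact, positive, injective operator $B$ on $\mathcal H_2$ such that for every $n$*

$$x^n-x^*=B^{1/2}t_n\quad\text{with}\quad\|t_n\|^2\le2r_n.$$

THEOREM 3.3. *Assume Condition 3.2, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $B$.*

1. *It holds that $D_{n+1}/D_n\to0$.*
2. *For every $n$, $\min_{i\le n}D_i\le D_0\prod_{j=1}^n4\lambda_j$.*
3. *If $\lambda_j=\mathcal O(j^{-\theta})$ with $\theta>0$, then $D_n\le(n!)^{-2\theta+o(1)}$.*

*Proof. Part 1.* Put $b_n=\langle Bq_n,q_n\rangle>0$. Since $B$ is compact and the $q_n$ are orthonormal, $b_n\to0$. By (3.1), (3.2) and the Cauchy–Schwarz inequality,

$$(\rho_n-c_n)^2=\langle t_n,B^{1/2}q_n\rangle^2\le b_n(\rho_n^2-\varepsilon_n^2). \tag{3.3}$$

Let $n$ be so large that $b_n<1$. Then

$$-b_nc_n^2\le\big((1-b_n)\rho_n-c_n\big)^2-b_nc_n^2=(1-b_n)\big[(\rho_n-c_n)^2-b_n\rho_n^2\big]\le-(1-b_n)b_n\varepsilon_n^2.$$

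Thus $c_n^2\ge(1-b_n)\varepsilon_n^2$. From (3.3) we also get $\rho_n-\varepsilon_n\le\rho_n-c_n\le\sqrt{b_n}\,\rho_n$. Together with (3.1) and (3.2), this yields

$$\varepsilon_{n+1}^2\le b_n\varepsilon_n^2,\qquad(1-\sqrt{b_n})\rho_n\le\varepsilon_n\le\rho_n. \tag{3.4}$$

As $\rho_n>0$, it follows that $\varepsilon_n/\rho_n\to1$ and $\rho_{n+1}/\rho_n\to0$.

*Part 2.* Let $m_k=\min_{i\le k}\rho_i$ be attained at the index $i(k)$. For $1\le k\le n$ define

$$w_k=\frac{x^k-x^{i(k-1)}}{\rho_k+m_{k-1}}.$$

Since $\|t_i\|\le\rho_i$, we have $w_k=B^{1/2}v_k$ with $\|v_k\|\le1$. Moreover $\langle w_k,q_l\rangle=0$ for $l>k$, and

$$\langle w_k,q_k\rangle=\frac{\rho_k}{\rho_k+m_{k-1}}\ge\frac{m_k}{2m_{k-1}}.$$

The triangular matrix $(\langle w_k,q_l\rangle)_{k,l=1}^n$ therefore has determinant at least $2^{-n}m_n/m_0$. This determinant is at most the volume of the parallelepiped spanned by the $w_k$. The $v_k$ span a volume of at most one, and $B^{1/2}$ multiplies $n$-dimensional volumes by at most $\prod_{j\le n}\lambda_j^{1/2}$. Squaring the resulting inequality gives the claim.

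*Part 3.* Fix $0<\theta'<\theta$ and a large integer $N$. Put $\lambda=N^{-\theta'}$ and $y_i=B^{1/2}q_i$. For $0\le n\le N+1$ define

$$M_n=\lambda I+\sum_{i=n}^Ny_i\otimes y_i,\qquad L_n=\log\det(M_n/\lambda).$$

These are determinants of finite-rank perturbations of the identity, and $L_0\ge\dots\ge L_{N+1}=0$. The operator $\sum_{i=0}^Ny_i\otimes y_i$ has rank at most $N+1$ and is bounded above by $B$. Hence

$$L_0\le\sum_{j=1}^{N+1}\log\big(1+CN^{\theta'}j^{-\theta}\big)=o(N).$$

To see the last step, choose $a\in(\theta'/\theta,1)$. The terms with $j\le N^a$ contribute $\mathcal O(N^a\log N)$, and the others tend to zero uniformly.

Call $n<N$ *good* if $L_n-L_{n+2}\le\log2$ and $b_n,b_{n+1}\le1/4$. Since $\sum_{n<N}(L_n-L_{n+2})\le2L_0$, all but $o(N)$ indices are good.

Let $n$ be good. The eigenvalues of $M_{n+2}^{-1/2}M_nM_{n+2}^{-1/2}$ are at least one, and their product is at most two. Consequently $M_n-M_{n+2}\le M_{n+2}$. We test this inequality with $t_n$ and write $\delta_n=\rho_n-c_n\ge0$. By (3.1),

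$$\delta_n^2+c_{n+1}^2\le\lambda\|t_n\|^2+\varepsilon_{n+2}^2.$$

By (3.4), we have $c_{n+1}^2-\varepsilon_{n+2}^2=\varepsilon_{n+1}^2-2\varepsilon_{n+2}^2\ge\varepsilon_{n+1}^2/2$ and $\rho_n\le2\varepsilon_n$. The latter implies

$$\|t_n\|^2\le\rho_n^2-c_n^2=\delta_n(\rho_n+c_n)\le3\delta_n\varepsilon_n.$$

Combining these estimates, we obtain

$$\tfrac12\varepsilon_{n+1}^2\le3\lambda\delta_n\varepsilon_n-\delta_n^2\le\tfrac94\lambda^2\varepsilon_n^2.$$

So $\varepsilon_{n+1}\le3\lambda\varepsilon_n$ for good $n$, while $\varepsilon_{n+1}\le\varepsilon_n$ for all $n$. For large $N$ this gives

$$\rho_N\le2\varepsilon_N\le2\varepsilon_0\,(3N^{-\theta'})^{N-o(N)}.$$

Since $\log N!\sim N\log N$ and $\theta'<\theta$ was arbitrary, the claim follows. ∎

*Remark 3.4.* Part 2 tolerates inexact subproblems. Suppose that (2.2) is solved up to an error $\delta\le1$ in the value. The iterates remain bounded, and $r_n\le D_n+\delta$. As long as $D_i>\delta$, Condition 3.2 gives $\|t_i\|^2\le2\rho_i^2$, so the proof applies with $8\lambda_j$ in place of $4\lambda_j$. An iterate with $r_i\le2\delta$ and $i\le n$ has therefore been found once $D_0\prod_{j\le n}8\lambda_j\le\delta$.

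For convex $\Phi$, the dual of (2.2) is the $n$-dimensional problem

$$\min_{z\in E_n}\ \frac{\|z\|^2}{2}+\Phi^*(g-K^*z).$$

A value and a subgradient cost one direction search in the sense of [5], and no application of the operator. The ellipsoid method with accuracy certificates [18] then gives a $\delta$-solution of (2.2) from a number of direction searches that is polynomial in $n$ and $\log(1/\delta)$.

## 4. Almost sure growth and convergence rates.

We now verify Condition 3.2. The key is a finite-dimensional estimate in which the dimension does not appear.

LEMMA 4.1. *Let $U$ be a compact metric space, let $\varphi:U\to\mathbf R\cup\{\infty\}$ be proper and lower semi-continuous, let $x:U\to\mathbf R^m$ be continuous, and let $A$ be a symmetric positive definite matrix. Write $\varphi_p(u)=\varphi(u)-\langle p,x(u)\rangle$. Let $\Gamma$ be the set of $p\in\mathbf R^m$ for which some $u^*\in U$ satisfies*

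$$\varphi_p(u)\ge\varphi_p(u^*)+\tfrac12\big\|A^{1/2}\big(x(u)-x(u^*)\big)\big\|^2\quad\text{for all }u\in U.$$

*If $\gamma$ is a standard Gaussian vector, then*

$$\mathbf P(\gamma\in\Gamma)\ge\exp\Big(-\mathbf E\max_{u\in U}\langle\gamma,Ax(u)\rangle-\tfrac12\max_{u\in U}\|Ax(u)\|^2\Big).$$

*Proof.* The set $\Gamma$ is closed, by compactness and lower semi-continuity. Consider the finite convex function

$$W(p)=\max_{u\in U}\ \tfrac12\langle Ax(u),x(u)\rangle-\varphi_p(u).$$

It is differentiable on a Borel set $\Delta$ of full measure. For $p\in\Delta$, every maximizer $u_p$ satisfies $x(u_p)=\nabla W(p)$. Define

$$S(p)=p+A\nabla W(p),\qquad p\in\Delta.$$

Expanding the quadratic term around $x(u_p)$ turns the maximality of $u_p$ into

$$\varphi_{S(p)}(u)\ge\varphi_{S(p)}(u_p)+\tfrac12\big\|A^{1/2}\big(x(u)-x(u_p)\big)\big\|^2.$$

Hence $S(\Delta)\subset\Gamma$.

Since $\nabla W$ is monotone,

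$$\langle A^{-1}(S(p)-S(p')),p-p'\rangle\ge\langle A^{-1}(p-p'),p-p'\rangle.$$

So $S$ is injective, and its inverse is $1$-Lipschitz for the Euclidean norm $\|A^{-1/2}\cdot\|$. Such a map does not increase Lebesgue outer measure. Thus $|S^{-1}(E)|\le|E\cap\Gamma|$ for every Borel set $E$. With $\phi$ the standard Gaussian density, we conclude that

$$\int_\Gamma\phi(p)\,dp\ge\int_\Delta\phi(S(p))\,dp=\mathbf E\exp\Big(-\langle\gamma,A\nabla W(\gamma)\rangle-\tfrac12\|A\nabla W(\gamma)\|^2\Big).$$

Since $\nabla W(\gamma)\in x(U)$ almost surely, Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.4.* Fix an integer $R$ such that the ball $U=\{\|u\|\le R\}$ meets the domain of $\Phi$. In the weak topology, $U$ is compact and metrizable. Put

$$h_j=\frac{K^*e_j}{\sigma_j\mu_j},\qquad\omega^2=\sum_j\|h_j\|^2=\sum_j(\kappa_j/\mu_j)^2.$$

For $c>0$ and $m\ge1$, let $G_{c,m}$ be the event that some $u^*\in U$ satisfies

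$$\Psi(u)\ge\Psi(u^*)+\frac c2\sum_{j\le m}\frac{\langle K(u-u^*),e_j\rangle^2}{\mu_j}\quad\text{for all }u\in U. \tag{4.1}$$

This is a closed condition on $g$, so the event is measurable.

We condition on $(\gamma_j)_{j>m}$ and apply Lemma 4.1 with

$$x(u)=\big(\sigma_j\langle Ku,e_j\rangle\big)_{j\le m},\qquad A=\operatorname{diag}\Big(\frac{c}{\sigma_j^2\mu_j}\Big)_{j\le m}.$$

For $\varphi$ we take $\Psi$ with $\gamma_1,\dots,\gamma_m$ set to zero. Then $Ax(u)=(c\langle u,h_j\rangle)_{j\le m}$, and so

$$\|Ax(u)\|\le cR\omega,\qquad\mathbf E\max_{u\in U}\langle\gamma,Ax(u)\rangle=cR\,\mathbf E\Big\|\sum_{j\le m}\gamma_jh_j\Big\|\le cR\omega.$$

It follows that, for every $m$,

$$\mathbf P(G_{c,m})\ge\exp\big(-cR\omega-\tfrac12c^2R^2\omega^2\big). \tag{4.2}$$

On $G_{c,m}$, all minimizers of $\Psi$ over $U$ have the same coefficients $\langle Ku,e_j\rangle$ for $j\le m$. Hence (4.1) holds with any of them in the role of $u^*$. The events $G_{c,m}$ decrease in $m$, so their intersection also satisfies the bound (4.2). On this intersection, (4.1) holds with the full series for every minimizer over $U$.

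Letting $c\to0$ shows that almost surely some $c>0$ has this property. We intersect these events over all admissible integers $R$. Given a global minimizer $u^*$ and $L>0$, it remains to choose $R\ge\max\{L,\|u^*\|\}$. ∎

*Proof of Theorem 2.5.* Let $\mu_j$ decrease to zero and satisfy (2.3). Such a sequence exists because $(\kappa_j)\in\ell^2$. The iterates are bounded by Lemma 3.1. Theorem 2.4 therefore shows that Condition 3.2 holds almost surely with

$$B=c^{-1}\sum_j\mu_j\,e_j\otimes e_j.$$

In particular $\|x^n-x^*\|^2\le2\|B\|D_n$. The convergence $D_{n+1}/D_n\to0$ is part 1 of Theorem 3.3. It implies $D_n=\min_{i\le n}D_i$ for large $n$, so part 2 gives the first rate.

If $\kappa_j=\mathcal O(j^{-\beta})$, then $\mu_j=j^{-\theta}$ satisfies (2.3) for $0<\theta<\beta-1/2$. The second rate follows from part 3, applied along a sequence $\theta\uparrow\beta-1/2$. ∎

*Remark 4.2.* Condition (2.3) is sharp. Let $K=\operatorname{diag}(s_j)$ on $\ell^2$ with $s_j>0$, let $f^\dagger=0$ and $\sigma_j=1$, and suppose that $\mu_j\to0$ violates (2.3). Then there is a positive sequence $(\tau_j)\in\ell^2$ with $\sum_js_j\tau_j/\mu_j=\infty$. Let $\Phi$ be the indicator functional of the box $\{|u_j|\le\tau_j\text{ for all }j\}$.

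The minimizer is given by clipping: $s_ju_j^*$ is the point of $[-s_j\tau_j,s_j\tau_j]$ nearest to $\gamma_j$. Replacing $u_j^*$ by $-\operatorname{sgn}(\gamma_j)\tau_j$ moves $Ku$ by a distance $l\ge s_j\tau_j$ and raises $\Psi$ by at most $l^2/2+|\gamma_j|l$. So (2.4) would imply

$$c\le\mu_j+\frac{2\mu_j|\gamma_j|}{s_j\tau_j}\quad\text{for all }j.$$

By the second Borel–Cantelli lemma, the lower limit of the right-hand side is almost surely zero.

*Remark 4.3.* Data in $\mathcal H_2$ are covered as well. Let $K$ be of trace class, let $e_j$ be its left singular vectors, and take $\sigma_j=\sqrt{s_j}$. Then Condition 2.2 holds and the noise lies in $\mathcal H_2$. Since $f^\dagger$ is arbitrary, the data $f\in\mathcal H_2$ for which superlinear convergence fails lie in a Borel set all of whose translates are null for one Gaussian measure. That is, they form a Haar null set.

## 5. Lower bounds.

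We first consider a single block with a quadratic penalty.

LEMMA 5.1. *Let $A=G/(3\sqrt d)$, where $G$ is a $d\times d$ matrix with independent standard Gaussian entries. For fixed $b\in\mathbf R^d$ and $0<\tau\le1$, put*

$$Q(w)=\tfrac12\|\tau Aw-b\|^2+\tfrac12\|w\|^2.$$

*Suppose that $\hat w$ is computed from at most $m\le d/2-2$ adaptive applications of $A$ or $A^T$. Then, with probability at least $1-Cde^{-cd}$ for absolute constants $C,c>0$, we have $\|A\|\le1$ and*

$$Q(\hat w)-\min Q\ge\tfrac14\|b\|^2(\tau/12)^{2m+4}.$$

*Proof.* The bound $\|A\|\le1$ fails with probability at most $e^{-d/2}$. We let the procedure make two further applications: $A$ to $\hat w$, and $A^T$ to $\hat y=b-\tau A\hat w$. After orthonormalizing and discarding redundant queries, we may assume that the vectors $v$ given to $A$ are orthonormal, and likewise the vectors $y$ given to $A^T$.

Write these queries as $p_k=(v,0)$ or $p_k=(0,y)$ in $\mathbf R^d\times\mathbf R^d$, for $k\le m'\le m+2$. Define

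$$T(w,y)=(w-\tau A^Ty,\ y+\tau Aw),\qquad\tilde b=(0,b).$$

By rotation invariance and induction, the following holds conditionally on the first $k-1$ answers: the compression of $G$ to the orthogonal complements of the earlier right and left queries is a standard Gaussian matrix.

Suppose that $p_k=(v,0)$. Let $F$ be the orthogonal complement of $b$ and of the second components of $Tp_1,\dots,Tp_{k-1}$. These components include all earlier left queries, and $\dim F\ge d-k\ge d/2$. The projection of $Gv$ onto $F$ is thus conditionally standard Gaussian. Except with probability $e^{-cd}$, its norm is at least $\sqrt d/2$, and then

$$\operatorname{dist}\big(Tp_k,\operatorname{span}\{\tilde b,Tp_1,\dots,Tp_{k-1}\}\big)\ge\tau/6.$$

For $p_k=(0,y)$ the same argument applies to the first components.

Outside the exceptional events, the vectors $\tilde b,Tp_1,\dots,Tp_{m'}$ therefore span a volume of at least $\|b\|(\tau/6)^{m'}$. Since $\|Tp_k\|\le2$, it follows that

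$$\operatorname{dist}\big(\tilde b,\operatorname{span}\{Tp_k\}\big)\ge\|b\|(\tau/12)^{m+2}.$$

The pair $(\hat w,\hat y)$ lies in the span of the $p_k$, and $T(\hat w,\hat y)-\tilde b=(\nabla Q(\hat w),0)$. Finally, the Hessian of $Q$ is at most $2I$, so $Q(\hat w)-\min Q\ge\|\nabla Q(\hat w)\|^2/4$. ∎

*Proof of Theorem 2.6.* Write $\ell^2=\bigoplus_{i\ge1}\mathbf R^{d_i}$ with $d_i=2^i$, and put $\nu_i=d_i^{-\beta}$. Let $K=\bigoplus_i\nu_iA_i$, with independent matrices $A_i$ as in Lemma 5.1. Almost surely $\|A_i\|\le1$ for all large $i$, and hence $s_j=\mathcal O(j^{-\beta})$.

For parameters $0<\tau_i\le1$, define

$$\Phi(u)=\sum_i\frac{\nu_i^2}{2\tau_i^2}\|u_i\|^2\quad\text{if }\|u_i\|\le1/i\text{ for all }i,$$

and $\Phi(u)=\infty$ otherwise. This functional is convex and lower semi-continuous, and its domain is bounded. It thus satisfies Condition 2.1.

Let $b_i$ be the $i$th block of the data. The functional $\Psi$ decouples over the blocks. In the variable $w=\nu_iu_i/\tau_i$, its $i$th part is, up to a constant, the function $Q$ of Lemma 5.1 with $\tau=\tau_i$ and $b=b_i$. If $\|A_i\|\le1$, the unconstrained minimizer of $Q$ has norm at most $\tau_i\|b_i\|$. It therefore satisfies the constraint whenever

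$$\tau_i^2\|b_i\|\le\nu_i/i. \tag{5.1}$$

Given $n$, choose the least $i$ with $d_i\ge4n+6$. We reveal to the method the data and all blocks of $K$ except the $i$th, and we condition on these and on its internal randomness. The $i$th block of $g$ costs one application of $A_i^T$, so Lemma 5.1 applies with $m=2n+1$. The exceptional probabilities are summable in $n$. Provided that (5.1) holds for large $i$, we obtain almost surely, for all large $n$,

$$\Psi(\hat u^n)-\min\Psi\ge\tfrac14\|b_i\|^2(\tau_i/12)^{4n+6}. \tag{5.2}$$

For part 1, the $b_i$ are standard Gaussian vectors, so almost surely $1\le\|b_i\|\le2\sqrt{d_i}$ for large $i$. Take $\tau_i^2=\nu_i/(2i\sqrt{d_i})$. Then (5.1) holds and $\tau_i^2=n^{-(\beta+1/2)+o(1)}$, so (5.2) is the asserted bound.

For part 2, take $\tau_i=1$ and fix $f$ with blocks of norm $\|b_i\|=\nu_i/i$. Then (5.1) holds, and the right-hand side of (5.2) is at least $c^n$ for large $n$.

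In both cases, Fubini's theorem gives the statement for almost every $K$. ∎

## 6. Model problems.

Throughout this section the noise is white.

### 6.1. Deblurring.

Let $\Omega\subset\mathbf R^2$ be bounded and open, and extend functions in $\mathcal H_1=L^2(\Omega)$ by zero. Let $Ku=k*u\in L^2(\mathbf R^2)$, and let $J(u)=\alpha|Du|(\mathbf R^2)$ with $\alpha>0$. By the Sobolev inequality, $J(u)\ge\alpha'\|u\|$ for some $\alpha'>0$.

We assume that, for some $s>1$,

$$|\hat k(\xi)|\le C(1+|\xi|)^{-s}\ \text{ on }\mathbf R^2,\qquad|\hat k(\xi)|\ge c(1+|\xi|)^{-s}\ \text{ on a thick set }\Theta. \tag{6.1}$$

A set is called thick if it occupies at least a fixed positive fraction of every square of some fixed size. The out-of-focus kernel used in [5] is a multiple of the indicator of a disc. It satisfies (6.1) with $s=3/2$: by the asymptotics of the Bessel function, one can take for $\Theta$ a union of equally spaced annuli.

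The Logvinenko–Sereda theorem, see [17], states that $\|v\|_{L^2}\le C\|\hat v\|_{L^2(\Theta)}$ for all $v\in L^2$ supported in a fixed ball. In particular, $K$ is injective. So $K^*$ has dense range, and we can write $g=K^*h+g'$ with $\|g'\|\le\alpha'/2$. The functional (2.1) with penalty $J$ is then bounded below by $(J(u)-\|h\|^2)/2$. It is coercive and strictly convex, and has a unique minimizer $u^*$.

THEOREM 6.1. *Assume* (6.1) *and white noise. Almost surely the following holds for every positive integer $S\ge\|u^*\|$. Algorithm 2.3, applied to $J$ restricted to the ball of radius $S$, either stops at $u^*$ or satisfies*

$$\Psi(u^n)-\Psi(u^*)\le(n!)^{-(s-1)+o(1)},\qquad\|u^n-u^*\|_{L^2}\le(n!)^{-\frac{s-1}{4(s+1)}+o(1)}.$$

*Proof.* By (6.1), $K$ factors through the embedding $L^2(\Omega)\to H^{-s}(\mathbf R^2)$, whose singular values are $\mathcal O(j^{-s/2})$. The first estimate follows from Theorem 2.5 with $\beta=s/2$, applied to each of the countably many values of $S$.

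For the second estimate, let $\|u\|\le S$ and $0<r=\Psi(u)-\Psi(u^*)\le1$. It suffices to prove

$$\|u-u^*\|\le Cr^{1/(4s+4)}. \tag{6.2}$$

Put $w=u-u^*$ and $z=g-K^*Ku^*\in\partial J(u^*)$. Since $J$ is one-homogeneous, the Bregman distance $R(v)=J(v)-\langle z,v\rangle$ is nonnegative and vanishes at $u^*$. Moreover,

$$r=\tfrac12\|Kw\|^2+R(u).$$

In particular, $J(w)\le C$.

Let $\eta_\delta$ be a standard mollifier of radius $\delta\le1$. Then $\|w-\eta_\delta*w\|_{L^1}\le C\delta$. The functions $\eta_\delta*w$ are supported in a fixed ball, and $|\hat\eta_\delta|\le C\delta^{-s}|\hat k|$ on $\Theta$. The Logvinenko–Sereda theorem thus gives

$$\|\eta_\delta*w\|_{L^1}\le C\|\eta_\delta*w\|_{L^2}\le C\delta^{-s}\|Kw\|.$$

Choosing $\delta=r^{1/(2s+2)}$, we obtain $\|w\|_{L^1}\le Cr^{1/(2s+2)}$.

To pass to $L^2$, choose $M$ so large that $\|z\|_{L^2(E)}\le\alpha'/2$ whenever $|E|\le S^2/M^2$. Let $u_M$ be the truncation of $u$ at $\pm M$. By the coarea formula, $R(u)=R(u_M)+R(u-u_M)$. The function $u-u_M$ vanishes outside a set of measure at most $S^2/M^2$, so

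$$R(u)\ge R(u-u_M)\ge\frac{\alpha'}2\|u-u_M\|.$$

The same argument applied to $u^*$ shows that $|u^*|\le M$. Hence $|u_M-u^*|\le\min\{2M,|w|\}$, and

$$\|u-u^*\|\le\frac{2r}{\alpha'}+\big(2M\|w\|_{L^1}\big)^{1/2}.$$

This proves (6.2). ∎

### 6.2. Backwards heat conduction.

The solution operator of the Dirichlet heat equation on $[0,1]$ at time $T>0$ has singular values $e^{-\pi^2Tj^2}$. Take $\mu_j=je^{-\pi^2Tj^2}$, with finitely many terms adjusted to make the sequence decreasing. For every penalty on $L^2([0,1])$ that satisfies Condition 2.1, the first rate in Theorem 2.5 gives, almost surely,

$$\Psi(u^n)-\min\Psi\le\exp\big(-(\pi^2T/3-o(1))\,n^3\big).$$

### 6.3. Inverse integration.

The operator $Ku(t)=\int_0^tu$ on $L^2([0,1])$ has singular values $1/(\pi(j-\frac12))$. For every penalty that satisfies Condition 2.1, the second rate with $\beta=1$ gives, almost surely,

$$\Psi(u^n)-\min\Psi\le(n!)^{-1+o(1)}.$$

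## 7. Conclusion.

In [5], the order of convergence is governed by the penalty, and the growth estimate has to be verified for each penalty separately. For Hilbert–Schmidt operators and Gaussian white noise, we have shown that a growth estimate holds almost surely for every penalty satisfying Condition 2.1. Algorithm 2.3 converts it into superlinear convergence, and the guaranteed order depends only on the singular values of the operator. Total variation deblurring with kernels satisfying (6.1) is included, with convergence in $L^2$.

For $s_j=\mathcal O(j^{-\beta})$ with $\beta>1/2$, the optimal rate is factorial. We have not determined its exact exponent, which lies between $2\beta-1$ and $2\beta+1$. By Remark 4.2, the gap cannot be closed by admitting smaller weights $\mu_j$ in Theorem 2.4.

Our rates count applications of $K$ and $K^*$, and we report no numerical experiments. They bear most directly on problems in which these applications dominate the cost, for instance when each one requires the solution of a partial differential equation.
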